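# Finite termination of the modified BNS updates on nonsymmetric positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Vlček and Lukšan derived two symmetric positive definite modifications of the BNS update from triangular decompositions of the nonsymmetric matrix $S^TY$. We ask what these updates do on a linear system of order $N$ whose matrix is nonsymmetric with a positive definite symmetric part. With unit steps, complete decompositions and all linearly independent steps kept in memory, both reach the solution in at most $2N$ iterations from every starting point. For the update that uses previous difference vectors, this number is sharp, and every geometric rate of GMRES is inherited up to a factor linear in the iteration number and a constant determined by scaling, conditioning, the rate and a measure of nonsymmetry. With restarts and a sufficiently permissive safeguard, the iterates of that update are Lipschitz stable under errors in the residuals, however nearly dependent the steps are. This gives local $2N$-step quadratic convergence for smooth nonlinear systems with a positive definite Jacobian at the solution.

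**Keywords:**
Variable metric methods, the BNS method, conjugate directions, nonsymmetric systems, finite termination, stability, multi-step quadratic convergence

## 1 Introduction

In this report we apply two variable metric (VM) updates of Vlček and Lukšan [12] to the system

$$g(x)=0,\qquad g:\mathcal R^N\to\mathcal R^N,$$

where $g$ need not be a gradient. We use unit steps,

$$x_{k+1}=x_k+s_k,\qquad s_k=-H_kg_k,\qquad k\ge0, \tag{1.1}$$

with $g_k=g(x_k)$, and we write $y_k=g_{k+1}-g_k$.

Let the columns of $S$ and $Y$ be the stored vectors $s_i$ and $y_i$ in chronological order, and let

$$A=S^TY,\qquad P=I-YA^{-1}S^T. \tag{1.2}$$

A symmetric matrix $H$ can satisfy all the quasi-Newton conditions (QNC) $HY=S$ only if $A$ is symmetric, see [10]. The modifications of the BNS method [2] proposed in [12] therefore impose QNC on transformed vectors. Both can be written as

$$H=ZZ^T+\zeta P^TP,\qquad \zeta>0, \tag{1.3}$$

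where $Z$ is defined by a lower triangular matrix $L$ and an upper triangular matrix $R$.

- The *first update*, formula (2.7) of [12], uses subsequent difference vectors. Here $A=RL$, the factors have the same positive diagonal, and $Z=SR^{-T}$.
- The *second update*, formula (3.11) of [12], uses previous difference vectors. Here $LAR=D$ is diagonal and positive, $L$ and $R$ have unit diagonals, and $Z=SL^TD^{-1/2}$.

When nothing is stored, $P=I$ and $H=\zeta I$.

These decompositions were designed for nonsymmetric $A$, but the theorems that justify them in [12] concern quadratic functions, for which $A$ is symmetric. The later papers [13], [14] also deal with minimization. The simplest problem on which nonsymmetry persists is $g(x)=G(x-x^*)$, where $G$ is nonsymmetric and

$$v^TGv\ge\mu|v|^2\ \ (v\in\mathcal R^N),\qquad \|G\|\le\Lambda,\qquad \mu>0,\qquad \kappa=\Lambda/\mu. \tag{1.4}$$

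No sequence of symmetric matrices converges to $G^{-1}$ in this case. Can the updates (1.3) nevertheless terminate? We show that they do, provided that independent pairs are kept and dependent pairs are discarded.

For symmetric $G$, termination without line searches is classical, see e.g. [4]. For nonsymmetric $G$, the termination results for quasi-Newton methods known to us use nonsymmetric matrices $H_k$. Gay [5] proved $2N$-step termination and local $2N$-step quadratic convergence of Broyden's method. Projected updates [6] and Anderson acceleration [15] terminate in $N+1$ steps. Recent methods for monotone equations and fixed point problems also use nonsymmetric updates [8], [11], or approximate a squared Jacobian using derivative information [9].

Two other lines of work are close to our analysis. The columns of $Z$ are semi-conjugate directions in the sense of [17], [7], although those methods solve a triangular system that (1.1), (1.3) leaves out. For nonlinear problems, Wei, Bao, Liu and Yang [16] compare restarted Anderson mixing with its linear model. They restart whenever a pivot falls below a fixed fraction of the first one, and obtain $(N+1)$-step quadratic convergence for cycles that reach full length. Our stability theorem needs no such lower bound on the pivots.

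In Section 2 we show that the updates with $N$ independent pairs produce exactly the symmetric positive definite matrices for which $I-HG$ is nilpotent, and we estimate the powers of $I-HG$. Termination and the comparison with GMRES are proved in Section 3. Section 4 contains a safeguarded algorithm, its stability and its local convergence. The examples in Section 5 show sharpness and the role of the rule for discarding pairs. We do not analyse the line searches and approximate decompositions of the implementations in [12], and we make no claim about practical efficiency.

Throughout, $G$ satisfies (1.4), $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ are the spectral and Frobenius norms.

## 2 VM updates for a nonsymmetric matrix

In this section $S$ has linearly independent columns, $Y=GS$, and $H$ is given by either update. Section 2.1 identifies the property that replaces QNC, and Section 2.2 makes it quantitative.

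### 2.1 The complete decomposition

**Lemma 2.1.** *Both decompositions exist and $H$ is symmetric positive definite. The matrix $P$ is the projector onto $(\operatorname{range}S)^\perp$ along $\operatorname{range}Y$, and $\|P\|\le2\kappa$. The matrix $W=Z^TGZ$ is unit triangular (lower for the first update, upper for the second), and*

$$(I-HG)Z=Z(I-W). \tag{2.1}$$

**Proof.** Since $c^TAc>0$ for $c\ne0$, all principal minors of $A$ are positive. Thus elimination from either end has positive pivots. For the two updates we have, respectively,

$$W=R^{-1}AR^{-T}=LR^{-T},\qquad W=D^{-1/2}LAL^TD^{-1/2}=D^{1/2}R^{-1}L^TD^{-1/2},$$

and both matrices are unit triangular.

By (1.2), $PY=0$, $S^TP=0$, and $Pv=v$ whenever $S^Tv=0$. This describes $P$ and shows that $v^THv=|Z^Tv|^2+\zeta|Pv|^2>0$ for $v\ne0$. From $PGZ=0$ we get $HGZ=ZW$, which is (2.1).

Finally, write $v=Pv+Gu$ with $u\in\operatorname{range}S$. Then $\mu|u|^2\le u^TGu=u^Tv$, so $|Gu|\le\kappa|v|$ and $|Pv|\le(1+\kappa)|v|\le2\kappa|v|$. □

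If $G$ is symmetric, then $W=I$ and (2.1) is equivalent to $HY=S$. In general, (2.1) says that $I-HG$ is nilpotent on the span of the stored steps. This property characterizes the updates.

**Theorem 2.1.** *Fix either update, and let $H$ be symmetric positive definite. Then $I-HG$ is nilpotent if and only if $H$ is given by (1.3) for some nonsingular $N\times N$ matrix $S$ and $Y=GS$.*

**Proof.** If $S$ is nonsingular, so is $Z$, and (2.1) gives nilpotency.

Conversely, let $I-HG$ be nilpotent. All eigenvalues of $H^{1/2}GH^{1/2}$ equal one. Hence there is an orthogonal $Q$ such that $A=Q^TH^{1/2}GH^{1/2}Q$ is unit triangular. We choose it lower triangular for the first update and upper triangular for the second. For $S=H^{1/2}Q$ we then have $R=I$ in the first case and $L=D=I$ in the second. In both cases $Z=S$ and $P=0$, so (1.3) gives $SS^T=H$. □

### 2.2 Powers of the error matrix

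The powers of a nilpotent matrix can be large before they vanish. To estimate them, set

$$G_s=\tfrac12(G+G^T),\qquad |v|_G=(v^TGv)^{1/2},\qquad \omega=\ln\frac{\det G}{\det G_s}.$$

Let $\sigma_i$ be the singular values of the skew-symmetric matrix $K=G_s^{-1/2}(G-G_s)G_s^{-1/2}$. Then

$$\omega=\ln\det(I+K)=\tfrac12\sum_i\ln(1+\sigma_i^2). \tag{2.2}$$

Thus $0\le\omega\le\|K\|_F^2/2$, and $\omega=0$ exactly when $G$ is symmetric. The next bound depends on $G$ only through $\omega$ and does not depend on $S$. Its proof contains a resolvent estimate of Carleman's type, which we derive with the trace–determinant function of [1].

**Lemma 2.2.** *For $v\in\operatorname{range}S$, $0<q\le1$ and $j\ge0$,*

$$|(I-HG)^jv|_G\le4\exp(5\omega/q^2)\,q^j\,|v|_G .$$

**Proof.** Let $\Gamma=Z^TG_sZ=(W+W^T)/2$. The matrix $Q=G_s^{1/2}Z\Gamma^{-1/2}$ has orthonormal columns, and $W=\Gamma^{1/2}(I+Q^TKQ)\Gamma^{1/2}$. The ordered singular values of $Q^TKQ$ do not exceed those of $K$. Hence (2.2) gives $1=\det W\le\exp(\omega)\det\Gamma$.

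Put $E=I-W$ and $X=E(I+W)^{-1}$. Both matrices are strictly triangular, and

$$(I+W)^T(I-X^TX)(I+W)=4\Gamma. \tag{2.3}$$

Therefore $\|X\|<1$. Since the diagonal entries of $I+W$ equal two, we also have $\det(I-X^TX)=\det\Gamma\ge\exp(-\omega)$. It follows that

$$\|X\|_F^2\le-\ln\det(I-X^TX)\le\omega,\qquad \exp(-\omega)I\preceq I-X^TX\preceq I. \tag{2.4}$$

Let $t$ be complex with $|t|=1/q$. From $E(I+X)=2X$ we obtain

$$(I-tE)^{-1}=(I+X)V^{-1},\qquad V=I+(1-2t)X.$$

Since $V$ is unit triangular, its singular values $\gamma_i$ satisfy

$$\sum_i(\gamma_i^2-1-\ln\gamma_i^2)=|1-2t|^2\|X\|_F^2\le9\omega/q^2 .$$

Every term is nonnegative, so $-\ln\gamma_i^2\le1+9\omega/q^2$ for each $i$. This bounds $\|V^{-1}\|$. Using $\|I+X\|\le2$ and Cauchy's estimate for the polynomial $(I-tE)^{-1}=\sum_jt^jE^j$, we get

$$\|E^j\|\le4\exp\big(9\omega/(2q^2)\big)\,q^j. \tag{2.5}$$

Now let $v=Zc$ and $w=(I+W)c$. By (2.3), $4|v|_G^2=w^T(I-X^TX)w$. By (2.1), replacing $v$ by $(I-HG)^jv$ replaces $c$ by $E^jc$, and hence $w$ by $E^jw$. Thus (2.4) gives $|(I-HG)^jv|_G\le\exp(\omega/2)\|E^j\|\,|v|_G$, and (2.5) completes the proof. □

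## 3 Linear systems

Let $g(x)=G(x-x^*)$. By the *basic process* we mean iteration (1.1), (1.3) with arbitrary numbers $\zeta_k>0$, started with no stored pairs. The pair $(s_k,y_k)$ is appended to $S_k,Y_k$ if $s_k\notin\operatorname{range}S_k$ and is discarded otherwise. Stored pairs are never deleted.

We write

$$z_k=x_k-x^*,\qquad \mathcal K_k=\operatorname{span}\{g_0,Gg_0,\dots,G^{k-1}g_0\},\qquad \rho_k=\min_{v\in\mathcal K_k}|g_0+Gv|,$$

with $\mathcal K_0=\{0\}$. Let $d\le N$ be the largest dimension of these spaces. The numbers $\rho_k$ are the GMRES residual norms. They do not increase, and $\rho_k=0$ exactly when $k\ge d$.

### 3.1 Finite termination

We first identify the stored space. The argument is the usual one for multisecant methods, cf. [15].

**Lemma 3.1.** *For the basic process with either update and every $k\ge0$, we have $\operatorname{range}S_k=\mathcal K_k$. The vector $r_k=P_kg_k$ lies in $g_0+G\mathcal K_k$, is orthogonal to $\mathcal K_k$, and satisfies*

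$$\rho_k\le|r_k|\le2\kappa\rho_k. \tag{3.1}$$

**Proof.** Suppose that $\operatorname{range}S_k=\mathcal K_k$, as is true for $k=0$. All earlier steps lie in this space, so $g_k-g_0\in G\mathcal K_k=\ker P_k$. Hence $r_k\in g_0+G\mathcal K_k$, $r_k\perp\mathcal K_k$, and $r_k=P_k(g_0+Gv)$ for every $v\in\mathcal K_k$. With Lemma 2.1 this gives (3.1).

The ranges of $Z_k$ and $I-P_k^T$ lie in $\mathcal K_k$, so (1.3) yields $s_k+\zeta_kr_k\in\mathcal K_k$. If $k<d$, then $r_k\in\mathcal K_{k+1}\setminus\mathcal K_k$ and the pair is appended. If $k\ge d$, then $r_k=0$, the pair is discarded, and $\mathcal K_{k+1}=\mathcal K_k$. □

**Theorem 3.1.** *The basic process with either update satisfies $x_{2d}=x^*$ for every $x_0$ and all $\zeta_k>0$. In particular, it terminates in at most $2N$ steps.*

**Proof.** Since $\rho_d=0$, we have $z_0\in\mathcal K_d$, and therefore $z_d=Z_dc$ for some $c$. The matrices $Z_k$ and $W_k$ do not change for $k\ge d$. From $z_{k+1}=(I-H_kG)z_k$ and (2.1) we obtain

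$$z_{d+j}=Z_d(I-W_d)^jc,\qquad j\ge0. \tag{3.2}$$

The matrix $I-W_d$ is strictly triangular of order $d$, so its $d$-th power vanishes. □

The last $d$ iterations solve a triangular system, one unknown at a time. A change of basis computed from $A$ alone shortens this phase to two iterations.

**Corollary 3.1.** *There is a nonsingular $T$ such that $T^TA_dT$ is block diagonal with blocks of order at most two. If $S_d,Y_d$ are replaced by $S_dT,Y_dT$ from iteration $d$ on, then $x_{d+2}=x^*$ for either update.*

**Proof.** Let $A_s$ be the symmetric part of $A_d$. Take $T=A_s^{-1/2}Q$, where $Q$ is a real Schur basis of the skew-symmetric matrix $A_s^{-1/2}(A_d-A_s)A_s^{-1/2}$. The triangular factors of $T^TA_dT$ inherit its block structure. Thus $(I-W_d)^2=0$ in (3.2). □

The index $d$ can be recognized as the first one with $r_k=0$.

### 3.2 Convergence before termination

For large problems, the iterations with $k<d$ matter most. The second update leaves earlier columns of $Z$ unchanged, which allows us to estimate these iterations as well.

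**Theorem 3.2.** *Consider the basic process with the second update and $0<\zeta_k\le\Delta$. For every $0<q\le1$ and $k\ge1$,*

$$|g_k|\le C_0\exp(5\omega/q^2)\sum_{j=0}^{k-1}q^{k-1-j}\rho_j,\qquad C_0=18\kappa^2\big(1+\Delta\Lambda\sqrt\kappa\big). \tag{3.3}$$

*In particular, if $\rho_j\le aq^j$ for all $j$, then $|g_k|\le C_0\,a\exp(5\omega/q^2)\,kq^{k-1}$.*

**Proof.** The decomposition of a leading submatrix of $A_d$ is the leading part of the decomposition of $A_d$. Hence $Z_k$ consists of the first $\min(k,d)$ columns of $Z_d$. The remaining columns are orthogonal to $G\mathcal K_k$, because $W_d$ is upper triangular. Consequently

$$H_kGv=Z_kZ_k^TGv=Z_dZ_d^TGv=H_dGv,\qquad v\in\mathcal K_k .$$

Put $v_k=z_k-G^{-1}r_k$. Then $v_0=0$, and $v_k\in\mathcal K_k$ because $Gv_k=(I-P_k)g_k$. Since $g_k=Gv_k+r_k$ and $H_kr_k=\zeta_kP_k^Tr_k$, iteration (1.1) becomes

$$v_{k+1}=(I-H_dG)v_k+w_k,\qquad w_k=G^{-1}(r_k-r_{k+1})-\zeta_kP_k^Tr_k. \tag{3.4}$$

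By (2.1), $\mathcal K_d$ is invariant under $I-H_dG$, so $w_k\in\mathcal K_d$. From $|G^{-1}r|_G\le|r|/\sqrt\mu$, $\|P_k\|\le2\kappa$ and (3.1) we get

$$|w_k|_G\le\big(4\kappa/\sqrt\mu+4\kappa^2\Delta\sqrt\Lambda\big)\rho_k .$$

We apply Lemma 2.2 to each term of $v_k=\sum_{j<k}(I-H_dG)^{k-1-j}w_j$ and use $|Gv_k|\le\Lambda|v_k|_G/\sqrt\mu$. This bounds $|Gv_k|$ by the right side of (3.3) with 16 in place of 18. Adding $|r_k|\le2\kappa\rho_{k-1}$ gives (3.3). □

Since $\|I-(\mu/\Lambda^2)G\|^2\le1-\kappa^{-2}$, we can always take $a=|g_0|$ and $q=1-1/(2\kappa^2)\ge1/2$. Then

$$|g_k|\le C_0\exp(20\omega)\,k\Big(1-\frac1{2\kappa^2}\Big)^{k-1}|g_0|. \tag{3.5}$$

## 4 Nonlinear systems

In the presence of errors, exact linear dependence cannot be tested. Moreover, the later pivots may be arbitrarily small compared with the first one. We show that the second update is stable nevertheless, if each corrected pair passes a test that ignores its size.

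### 4.1 Implementation

The corrections in Step 2 below are those of [12, Lemma 3.1]. Indices are counted from the start of the current cycle.

**Algorithm 4.1**

*Data:* A cycle length $n\ge1$, a safeguard $\Delta\ge1$ and a point $x_0$.

*Step 0: Initiation.* Set $P_0=I$, $M_0=0$ and $k=0$.

*Step 1: Unit step.* Choose any $\zeta_k\in[1/\Delta,\Delta]$ and set $H_k=M_k+\zeta_kP_k^TP_k$. Compute $s_k$ and $x_{k+1}$ by (1.1), and then $y_k$.

*Step 2: Correction.* Set $\tilde s_k=P_k^Ts_k$, $\tilde y_k=P_ky_k$ and $\tilde b_k=\tilde s_k^T\tilde y_k$.

*Step 3: Updating.* If

$$0<|\tilde s_k|^2\le\Delta\tilde b_k,\qquad |\tilde y_k|\le\Delta|\tilde s_k|, \tag{4.1}$$

accept the pair and set $\Phi_k=\tilde y_k\tilde s_k^T/\tilde b_k$ and $\Psi_k=\tilde s_k\tilde s_k^T/\tilde b_k$. Otherwise set $\Phi_k=\Psi_k=0$. Set $P_{k+1}=P_k-\Phi_k$ and $M_{k+1}=M_k+\Psi_k$.

*Step 4: Restart.* Set $k:=k+1$. If $k<n$, go to Step 1. Otherwise set $x_0:=x_n$ and go to Step 0.

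Only the accepted corrected pairs need to be stored. One iteration costs one evaluation of $g$ and $O(nN)$ operations.

From now on we assume

$$\Delta\ge\max(2/\mu,\,3\kappa\Lambda). \tag{4.2}$$

The letter $C$ denotes constants that depend only on $n,\mu,\Lambda,\Delta$ and may change from line to line. By (4.1), $\|\Phi_k\|\le\Delta^2$ and $\|\Psi_k\|\le\Delta$. Hence $\|P_k\|\le C$ and $\|H_k\|\le C$.

**Lemma 4.1.** *For arbitrary vectors $g_k$, the matrices $P_k,H_k$ of Algorithm 4.1 are those of the second update formed from the accepted pairs $(s_i,y_i)$, $i<k$. In particular, $H_k$ is symmetric positive definite. For $i\le k<n$,*

$$P_{i+1}=(I-\Phi_i)P_i,\qquad P_i^TH_k=P_i^TH_kP_i, \tag{4.3}$$

$$\tilde s_k=-\zeta_kP_k^TP_kg_k,\qquad s_k=\tilde s_k-\sum_{j<k}\Psi_jP_jg_k. \tag{4.4}$$

**Proof.** Suppose that the pairs accepted before step $k$ satisfy $\tilde s_i^T\tilde y_j=0$ for $i\ne j$. Then $P_k\tilde y_j=0$ and $P_k^T\tilde s_j=0$ for these pairs, so Step 2 preserves this property. The accepted corrected vectors therefore form matrices $\tilde S=SL^T$ and $\tilde Y=YR$ with unit triangular $L,R$, and $LAR=\tilde S^T\tilde Y$ is diagonal and positive. This gives (1.2) and (1.3). Positive definiteness follows as in Lemma 2.1.

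The same relations show that $P_i^T\Psi_j=0$ for $j<i$. For $j\ge i$ they give $P_jP_i=P_j$, and hence $\Phi_jP_i=\Phi_j$ and $\Psi_jP_i=\Psi_j$. Substitution into the definitions yields (4.3) and (4.4). □

### 4.2 Stability

The last estimate of the next lemma is the reason for stability. The $i$-th corrected pair may be very short, but in (4.3) and (4.4) it acts only on vectors that are comparably short.

**Lemma 4.2.** *Let $g(x)=G(x-x^*)$ and let (4.2) hold. Then a cycle of Algorithm 4.1 consists of the first $n$ steps of the basic process with the second update. Moreover,*

$$\tilde b_k\ge\mu|\tilde s_k|^2,\qquad |\tilde y_k|\le2\kappa\Lambda|\tilde s_k|,\qquad \rho_k\le\Delta|\tilde s_k|\qquad(0\le k<n), \tag{4.5}$$

$$|P_ig_k|\le C\rho_i\qquad(0\le i\le k\le n). \tag{4.6}$$

**Proof.** By Lemma 4.1 the accepted steps are independent, so Lemma 2.1 applies. The range of $I-P_i^T$ is $\operatorname{range}S_i$, and therefore

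$$P_iG=P_iGP_i^T. \tag{4.7}$$

Thus $\tilde y_k=P_kG\tilde s_k$ and $\tilde b_k=\tilde s_k^TG\tilde s_k$, which gives the first two inequalities in (4.5). By (4.2), a pair is accepted exactly when $\tilde s_k\ne0$, that is, when $s_k\notin\operatorname{range}S_k$. This is the rule of the basic process.

From (4.4) we have $r_k^T\tilde s_k=-\zeta_k|r_k|^2$. Hence $|r_k|\le\Delta|\tilde s_k|$, and (3.1) gives the third inequality. Finally, (4.7) and (4.3) imply

$$P_ig_{k+1}=(I-P_iGP_i^TH_k)P_ig_k,\qquad i\le k<n.$$

The matrix in parentheses has norm at most $C$, and $|P_ig_i|\le2\kappa\rho_i$. This proves (4.6). □

**Theorem 4.1.** *Let (4.2) hold. Suppose that a cycle of Algorithm 4.1 is carried out with arbitrary vectors $g_k$ satisfying*

$$|g_k-G(x_k-x^*)|\le\delta,\qquad 0\le k\le n.$$

*Let $x_k'$ be the iterates for the exact linear mapping, with the same $x_0$ and the same numbers $\zeta_k$. Then*

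$$|x_k-x_k'|\le C\delta,\qquad 0\le k\le n,$$

*where $C$ depends only on $n,\mu,\Lambda,\Delta$.*

**Proof.** Primes mark the quantities of the exact cycle, and $\rho_i$ also refers to that cycle. We prove by induction on $k$ that

$$|x_k-x_k'|\le C\delta,\qquad \rho_i\big(\|\Phi_i-\Phi_i'\|+\|\Psi_i-\Psi_i'\|\big)\le C\delta\quad(i<k). \tag{4.8}$$

This is clear for $k=0$. Suppose that it holds for some $k<n$.

(i) Let $j\in\{k,k+1\}$ and assume that $|x_j-x_j'|\le C\delta$. We claim that

$$|P_ig_j-P_i'g_j'|\le C\delta,\qquad 0\le i\le k. \tag{4.9}$$

For $i=0$ this follows from $|g_j-g_j'|\le\Lambda|x_j-x_j'|+\delta$. For $i<k$, (4.3) gives

$$P_{i+1}g_j-P_{i+1}'g_j'=(I-\Phi_i)(P_ig_j-P_i'g_j')-(\Phi_i-\Phi_i')P_i'g_j' .$$

The last term has norm at most $C\delta$ by (4.6) and (4.8). Induction on $i$ proves (4.9).

(ii) By (4.4),

$$\tilde s_k-\tilde s_k'=-\zeta_kP_k^T(P_kg_k-P_k'g_k')+\zeta_k\sum_{i<k}(\Phi_i-\Phi_i')^TP_k'g_k',$$

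$$s_k-s_k'=\tilde s_k-\tilde s_k'-\sum_{i<k}\Big[\Psi_i(P_ig_k-P_i'g_k')+(\Psi_i-\Psi_i')P_i'g_k'\Big].$$

We use (4.9) with $j=k$, together with (4.6), (4.8) and $\rho_k\le\rho_i$. Both differences then have norm at most $C\delta$, so $|x_{k+1}-x_{k+1}'|\le C\delta$. Now (4.9) also applies with $j=k+1$. Since $\tilde y_k=P_kg_{k+1}-P_kg_k$, we obtain

$$|\tilde s_k-\tilde s_k'|+|\tilde y_k-\tilde y_k'|\le C_1\delta, \tag{4.10}$$

with $C_1$ depending only on $n,\mu,\Lambda,\Delta$.

(iii) It remains to prove the second part of (4.8) for $i=k$. Consider any pair $(u',w')$ with $|u'|=1$, $u'^Tw'\ge\mu$ and $|w'|\le2\kappa\Lambda$. There is $\varepsilon>0$, depending only on $\mu$ and $\Lambda$, such that $|u-u'|+|w-w'|\le\varepsilon$ implies

$$\tfrac12\le|u|\le2,\qquad u^Tw\ge\tfrac{\mu}{2}|u|^2,\qquad |w|\le3\kappa\Lambda|u| .$$

By (4.2), every such pair $(u,w)$ passes the test (4.1). On this convex neighbourhood, $wu^T/u^Tw$ and $uu^T/u^Tw$ are Lipschitz functions with a constant depending only on $\mu$ and $\Lambda$. The test and both matrices are unchanged when $u$ and $w$ are multiplied by the same positive number.

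If $C_1\delta<\varepsilon|\tilde s_k'|$, we divide both corrected pairs by $|\tilde s_k'|$ and use (4.5) and (4.10). Both pairs are accepted, and

$$\|\Phi_k-\Phi_k'\|+\|\Psi_k-\Psi_k'\|\le C\delta/|\tilde s_k'| .$$

Multiplication by $\rho_k\le\Delta|\tilde s_k'|$ gives the required bound.

Otherwise $\rho_k\le\Delta C_1\delta/\varepsilon$. The required bound then follows from the boundedness of the four matrices, whatever the outcomes of the two tests. □

The two cycles need not accept the same pairs, and $H_k$ need not be close to $H_k'$.

### 4.3 Local convergence

As in the analyses of restarted methods in [3] and [16], we now treat the nonlinear remainder as an error in a linear process.

**Theorem 4.2.** *Suppose that $|g(x)-G(x-x^*)|\le\lambda|x-x^*|^2$ near $x^*$, where $G$ satisfies (1.4), and let (4.2) hold. Let $\nu\le N$ be the degree of the minimal polynomial of $G$. For each fixed $n$ below and every $x_0$ sufficiently close to $x^*$, a cycle of Algorithm 4.1 has the following property.*

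*(a) If $n\ge2\nu$, then $|x_n-x^*|\le C\lambda|x_0-x^*|^2$.*

*(b) If $n\ge n_0$, where $n_0$ depends only on $\mu,\Lambda,\Delta,\omega$, then $|x_n-x^*|\le\frac12|x_0-x^*|$.*

*In both cases the algorithm converges locally to $x^*$.*

**Proof.** Near $x^*$ we have $|g(x)|\le2\Lambda|x-x^*|$. Since $\|H_k\|\le C$, induction shows that for small $|x_0-x^*|$ the whole cycle stays in this neighbourhood and $|x_k-x^*|\le C|x_0-x^*|$. Theorem 4.1 therefore applies with $\delta=C\lambda|x_0-x^*|^2$, and

$$|x_n-x^*|\le|x_n'-x^*|+C\lambda|x_0-x^*|^2 .$$

In case (a), $d\le\nu$, so $x_n'=x^*$ by Theorem 3.1. In case (b), we use (3.5) and (1.4) to choose $n_0$ such that $|x_n'-x^*|\le\frac14|x_0-x^*|$ for all $n\ge n_0$. Repeating these estimates over successive cycles proves convergence. □

For example, if $G$ differs from a multiple of $I$ by a matrix of rank $r$, then $\nu\le r+1$. Cycles of length $2r+2$ then converge quadratically in every dimension.

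The same argument covers the nonsymmetric update $SA^{-1}S^T+\zeta P^TP$, formula (2.5) of [12]. For it we obtain the cycle length $N+1$ of [16], again with no lower bound on the pivots.

**Corollary 4.1.** *In Step 3 put $\hat s_k=s_k-M_ky_k$, add the condition $|\hat s_k|\le\Delta^2|\tilde s_k|$ to (4.1), and use $\Psi_k=\hat s_k\tilde s_k^T/\tilde b_k$ for accepted pairs. Then Theorem 4.1 remains valid, and Theorem 4.2(a) holds for $n\ge\nu+1$.*

**Proof.** We have $\tilde s_k^Ty_k=\tilde b_k$ and $\tilde s_k^TY_k=0$, so induction gives $M_kY_k=S_k$. Since $M_k$ vanishes on $(\operatorname{range}S_k)^\perp$, it equals $S_kA_k^{-1}S_k^T$. The relations $P_i^T\Psi_j=0$ for $j<i$ and $\Psi_jP_i=\Psi_j$ for $j\ge i$ still hold, and $\|\Psi_k\|\le\Delta^3$. Hence (4.3) and (4.4) remain valid.

In the exact linear cycle, $G\hat s_k'=\tilde y_k'$. Thus $|\hat s_k'|\le2\kappa^2|\tilde s_k'|\le\frac13\Delta^2|\tilde s_k'|$, and the additional test is passed with a margin. The proofs of Lemmas 3.1 and 4.2 are unchanged. Now $H_dGv=v$ on $\mathcal K_d$, so $x_{d+1}'=x^*$.

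Finally, $\hat s_k=s_k-\sum_{i<k}\Psi_i(P_ig_{k+1}-P_ig_k)$. Part (ii) of the proof of Theorem 4.1 therefore also gives $|\hat s_k-\hat s_k'|\le C\delta$. Part (iii) applies to the triples $(\tilde s_k,\tilde y_k,\hat s_k)$, and the proof of Theorem 4.2(a) completes the argument. □

## 5 Examples

### 5.1 Sharpness

Let $N\ge2$ and $\tau>0$. Let $e_i$ be the coordinate vectors and $J=\sum_{i<N}e_{i+1}e_i^T$. We take

$$G=I+\tau(J-J^T),\qquad g_0=e_1, \tag{5.1}$$

and define $p_1=1$, $p_{i+1}=1+\tau^2/p_i$.

**Theorem 5.1.** *For problem (5.1), the basic process with the second update satisfies*

$$|x_{2N-1}-x^*|=\Big|\zeta_{N-1}-\frac1{p_N}\Big|\prod_{i=1}^{N-1}\frac{2\tau^2}{p_i^2}. \tag{5.2}$$

*Consequently, for $N\ge2$ and any fixed positive numbers $\zeta_k$, this process needs exactly $2N$ steps for almost all pairs $(G,g_0)$ with $G_s$ positive definite.*

**Proof.** We have $G=L_0D_0R_0$, where $D_0=\operatorname{diag}[p_1,\dots,p_N]$ and $L_0,R_0$ are unit bidiagonal with $(L_0)_{i+1,i}=\tau/p_i=-(R_0)_{i,i+1}$. Further, $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$, so $d=N$ and $Z=Z_N$ is upper triangular.

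In $G=Z^{-T}(WZ^{-1})$, the factors are lower and upper triangular with the same diagonal. Uniqueness of the decomposition gives $H_N^{-1}=Z^{-T}Z^{-1}=L_0D_0L_0^T$. Thus $I-H_NG=L_0^{-T}(L_0^T-R_0)$ is strictly upper triangular with superdiagonal entries $2\tau/p_i$. Therefore

$$z_{2N-1}=(I-H_NG)^{N-1}z_N=\Big(\prod_{i<N}\frac{2\tau}{p_i}\Big)(e_N^Tz_N)\,e_1 .$$

By Lemma 3.1, $r_{N-1}=\beta e_N$ for some $\beta$, and $r_{N-1}-e_1\in G\mathcal K_{N-1}$. The row $e_N^TL_0^{-1}$ annihilates this space, so $\beta=(L_0^{-1})_{N,1}=\prod_{i<N}(-\tau/p_i)$. We now use (3.4) with $k=N-1$. Since $r_N=0$, $P_{N-1}e_N=e_N$ and $(G^{-1})_{N,N}=1/p_N$, it gives $e_N^Tz_N=\beta(1/p_N-\zeta_{N-1})$. This proves (5.2).

The condition $d=N$ holds for almost all $(G,g_0)$, and on that set $z_{2N-1}$ is a rational function of these data. Since $p_N$ is a nonconstant function of $\tau$, (5.2) shows that this rational function is not identically zero. Its zero set therefore has measure zero. □

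Table 1 shows the smallest case. There $H_2=\frac12\left[\begin{smallmatrix}3&-1\\-1&1\end{smallmatrix}\right]$ and $H_2G=\left[\begin{smallmatrix}1&-2\\0&1\end{smallmatrix}\right]$.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $z_k^T$ | $(\frac12,-\frac12)$ | $(-\frac12,-\frac12)$ | $(-\frac32,\frac12)$ | $(1,0)$ | $(0,0)$ |
| $g_k^T$ | $(1,0)$ | $(0,-1)$ | $(-2,-1)$ | $(1,1)$ | $(0,0)$ |

Table 1. Exact iterates for (5.1) with $N=2$, $\tau=1$, $\zeta_k=1$.

The same family shows that (3.3) needs a factor exponential in $\omega$. Take $\tau^2=12$ and $\zeta_k=1$. Then (1.4) holds with $\mu=1$ and $\Lambda=7$ for all $N$, we have $\rho_j\le1$, and

$$p_1\cdots p_k=\big(4^{k+1}-(-3)^{k+1}\big)/7 .$$

Hence $\omega=N\ln4+O(1)$, while (5.2) gives $|g_{2N-1}|\ge|z_{2N-1}|\sim\frac{49}{32}(3/2)^N$. Since $3/2>4^{1/4}$, inequality (3.3) with $q=1$ becomes false if $\exp(5\omega)$ is replaced by $\exp(\omega/4)$.

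### 5.2 Updating in every iteration

Termination can be lost if dependent pairs are used instead of being discarded. Let $N=2$, and let $G$ and $\Omega$ be the rotations through $\theta\in(0,\pi/2)$ and $\pi/2$, respectively. Suppose that $H_k$ is symmetric positive definite with

$$\det H_k=1,\qquad H_kg_k=Gg_k. \tag{5.3}$$

Such an $H_0$ exists for every $g_0\ne0$, because $g_0^TGg_0>0$. Then $s_k=-Gg_k$ and

$$g_{k+1}=(G-G^{-1})s_k=2\sin\theta\;\Omega s_k .$$

Every symmetric $2\times2$ matrix $H$ with determinant one satisfies $H\Omega H=\Omega$. If also $Hy_k=s_k$, then $H\Omega s_k=\Omega y_k=G\Omega s_k$. So (5.3) is preserved by every symmetric positive definite update that satisfies the last QNC and has determinant one.

The BFGS update has these properties here, since it multiplies the determinant by $s_k^TH_k^{-1}s_k/s_k^Ty_k=1$. By Lemma 2.1, so does the first update formed from the last two pairs. The two steps are independent, because $s_{k+1}=-2\sin\theta\,G\Omega s_k$.

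Thus $|g_k|=(2\sin\theta)^k|g_0|$ for the BFGS method, and also for the first update with a moving window of two pairs after an initial BFGS step. For these data neither method terminates, and both diverge if $\theta>\pi/6$. The substitution $x=H_0^{1/2}\hat x$, $\hat g=H_0^{1/2}g$ gives an equivalent example with initial matrix $I$. On that system the basic process finds the solution in at most four steps by Theorem 3.1.
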